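\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\snd}{\mathrm{snd}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent {\bf #1}}

\begin{document}

\title{Network Coding Gossip Matches the Offline Optimum over Every Field\\
\large (Against Oblivious Adversaries, up to a Constant Factor and an Additive Logarithm)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

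\begin{abstract}
We show that gossip with random linear network coding (RLNC) over any finite field, including $\mathbb{F}_2$, finishes with high probability in $O(\OPT+\log n)$ rounds. Here $\OPT$ is the cut-set lower bound on the high-probability stopping time, which applies even to protocols that know all future transmissions. The constant is absolute. The result holds for every number and placement of messages, and for every model in which an oblivious adversary selects the distribution of each round from a fixed set. A guarantee of this generality was previously known only for fields of polynomial size. For small fields the general tool was Haeupler's reduction to flooding, which can be off by a polynomial factor.

Our bound comes from one inequality that is valid for every fixed schedule. It implies that the expected rank a node obtains from random XORs is at least the expected maximum flow to this node when each round is kept with probability $0.41$.

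In asynchronous models with a worst-case placement, binary RLNC has the same guarantee against fully adaptive adversaries. In synchronous models it does not. We also determine the leading constants of PUSH and PULL in the random phone call model for $\omega(\log n)$ messages in a worst-case placement.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{his} paper compares gossip based on random linear network coding (RLNC) with the best protocol that could have used the same transmissions. In RLNC gossip, $n$ nodes spread $k$ messages by sending random linear combinations, over a field $\Fq$, of everything they have received. The binary field is the cheapest choice, since it needs only XORs and one header bit per message. It is also the field in which a random packet is most likely to be useless.

Two general theorems about this protocol are known. Haeupler's reduction \cite[Theorem IV.3]{H11} floods one message while dropping each transmission with probability $1/q$. If this flood is complete after $t$ rounds with probability at least $1-\delta q^{-k}$, from every start node, then RLNC is complete after $t$ rounds with probability at least $1-\delta$. This covers all fields, but the tail bound has to be found anew for every model, and the resulting time need not be optimal. Haeupler, Kim and M\'edard \cite{HKM} prove that against an oblivious adversary RLNC stops, with high probability, at the first moment the cut-set bound allows. This covers all oblivious models, but it needs a field of polynomial size.

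\paragraph{Our Results}

We remove the condition on the field, at the price of a constant factor and an additive logarithm. For us a model is an arbitrary set of distributions on communication rounds, from which an adversary chooses in every round. Fix a model and a placement of the messages. Let $T_q(\delta)$ be the time RLNC needs to succeed with probability $1-\delta$ against oblivious adversaries. Let $\OPT(\delta)$ be the time after which the cut-set bound permits success with this probability. Our main result, Theorem~\ref{thm:main}, states that for all $q$, all $k$ and all $\delta\le 1/n$,
\begin{equation}\label{eq:main}
\OPT(\delta)\ \le\ T_q(\delta)\ \le\ O\bigl(\OPT(\delta)+\log_q\delta^{-1}\bigr).
\end{equation}
The additive term is necessary. Every bound obtained from the flooding reduction is at least $\OPT(\delta)$. In this setting \eqref{eq:main} is therefore never weaker than the reduction, up to the constant and the additive term. It can be stronger by a factor of $\Omega(n/\log n)$.

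If the failure probability may grow by a factor of $2nk$, the constant in front of $\OPT$ can be taken to be $2.41$ for $q=2$ and $1+O(1/\log q)$ in general, with an additive $O(\log\delta^{-1})$ for fixed $q$ (Theorem~\ref{thm:constant}). Both bounds follow from Theorem~\ref{thm:thin}, which relates the rank delivered by RLNC on any fixed schedule to the maximum flow in a random subset of its rounds.

We then turn to adaptive adversaries. In asynchronous models we prove a converse to the flooding reduction. For $q=2$ and a worst-case placement, it gives the upper bound in \eqref{eq:main} even if the adversary sees the whole state of the network (Theorem~\ref{thm:adaptive}). An example shows that this fails in synchronous models.

Finally, \cite{H11} asks when RLNC is perfectly pipelined, that is, when its stopping time is $O(k+T)$ for a single-message flooding time $T$. By \eqref{eq:main}, against oblivious adversaries and for $T\ge\log n$, this happens exactly when the cut-set bound allows it. We show that a constant min-cut does not suffice. We also close the gap between the constants $1.58$ and $1.83$ that \cite{H11} leaves for binary PULL gossip on the complete graph: for $k=\omega(\log n)$ the answer is $e/(e-1)\approx1.58$.

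\section{Background and Related Work}

Network coding was introduced in \cite{ACLY}, and random linear codes were shown to achieve the multicast capacity over large fields in \cite{Ho}. Deb, M\'edard and Choute \cite{DMC} analyzed RLNC gossip on the complete graph. Later work bounds the stopping time on general graphs by conductance, cuts, degree and diameter \cite{MS,H11,ABCL,H12}. Several of these bounds are tight on the worst graph with the given parameters. The bound \eqref{eq:main} refers to the given network and the given placement.

\paragraph{Comparisons with the Cut-Set Bound}

The closest earlier result is the large-field optimality theorem of \cite{HKM}, whose benchmark we use. Lun, M\'edard, Koetter and Effros \cite{LMKE} show that RLNC achieves the capacity of a fixed network as $k\to\infty$. Maymounkov, Harvey and Lun \cite{MHL} treat arbitrary schedules, but need spare capacity that grows with the number and length of the flow paths. For static undirected graphs, Emdin, Guerraoui and Paramonov \cite{EGP} recently showed that centralized coding over a large field meets the temporal cut bound exactly, and that routing meets it up to a factor of $O(\log n)$. For a single message, Els\"asser and Sauerwald \cite{ES} show that a constant rate of transmission failures slows PUSH by only a constant factor.

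\paragraph{Tools}

We build on the projection analysis of \cite{H11}. Our Lemma~\ref{lem:submod} is a version of a percolation inequality of van den Berg and Kahn \cite{BK}, and its proof follows their use of the four functions theorem \cite{AD}. The choice of weights in Lemma~\ref{lem:step} is a standard polymatroid argument due to Edmonds \cite{Ed}. The proof of Theorem~\ref{thm:phone} uses the sprinkling argument of \cite{ACCFR}. The new step is the comparison between one round of coding and one round of the min-cut recursion, in a form that can be iterated.

\paragraph{Organization}

Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:tech} proves the inequality for fixed schedules. Section~\ref{sec:model} defines models and adversaries. Section~\ref{sec:results} contains the stopping time bounds, and Section~\ref{sec:ext} sharpens their dependence on $k$. Proofs not given in the text are in Appendix~\ref{app:proofs}.

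\section{The RLNC Algorithm}\label{sec:alg}

Let $V$ be a set of $n\ge2$ nodes. A \emph{packet} $e$ has a sender $\snd(e)\in V$ and a set of receivers. A \emph{round} is a finite set $E$ of packets, several of which may have the same sender and receivers. A \emph{schedule} is a sequence $\sigma=(E_1,\dots,E_t)$ of rounds. For $B\subseteq V$ we write $E(B)$ for the set of packets in $E$ that have a receiver in $B$. For $A\subseteq E$ we write $\snd(A)$ for the set of senders of $A$.

A \emph{placement} gives message $i\in\{1,\dots,k\}$ to a nonempty set $H_i\subseteq V$ of nodes. Let
\[
k(S)=|\{i: H_i\subseteq S\}|
\]
be the number of messages that are available only inside $S$.

Each node $u$ keeps a subspace $Y_u\subseteq\Fq^k$ of coefficient vectors. Initially $Y_u$ is spanned by the unit vectors of the messages given to $u$. Every packet $e$ carries an independent uniform vector from $Y_{\snd(e)}$, as it is at the start of the round, together with the corresponding combination of the messages. All receivers of $e$ add this vector to their subspaces. A node $v$ can decode once $\dim Y_v=k$. As in \cite{H11,HKM}, the payload of a packet has the size of one message, and the coefficient header is not counted. Throughout, $p=1-1/q$.

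\section{Our Technique}\label{sec:tech}

In this section the schedule $\sigma$ is fixed.

\subsection{Previous Approaches}\label{sec:previous}

Following \cite{H11}, a node $u$ \emph{knows} $\mu\in\Fq^k$ if some vector in $Y_u$ has a nonzero dot product with $\mu$. A node can decode exactly when it knows all $\mu\neq0$. Initially $\mu$ is known to the nodes in
\[
S_\mu=\bigcup_{i:\,\mu_i\ne0}H_i .
\]
A nonzero linear form on $Y_u$ vanishes on a $1/q$ fraction of $Y_u$. So a packet whose sender knows $\mu$ passes this knowledge to all its receivers with probability $p$, independently of the other packets of the round. No other packet passes it on. Knowledge of $\mu$ thus spreads as a \emph{faulty flood} from $S_\mu$. The reduction of \cite{H11} is a union bound over these floods, and leaves their failure probability to be estimated.

\subsection{Our Analysis Technique}

We estimate this probability by flows. A \emph{journey} is a sequence of packets from strictly increasing rounds in which each packet after the first is sent by a receiver of the preceding one. It leads from its first sender to every receiver of its last packet. For $v\notin S$ let $\kappa(\sigma,S,v)$ be the maximum number of packet-disjoint journeys from nodes of $S$ to $v$. Menger's theorem in the time-expanded network gives
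\begin{equation}\label{eq:menger}
\kappa(\sigma,S,v)=\min\ \sum_{i=1}^t\bigl|\{e\in E_i(B_i):\snd(e)\notin B_{i-1}\}\bigr|,
\end{equation}
where the minimum is over all chains $V\setminus S\supseteq B_0\supseteq\dots\supseteq B_t=\{v\}$. From the definition, $\kappa$ is monotone and subadditive in $S$. It does not decrease when rounds are inserted, and it is superadditive when schedules are concatenated.

\begin{definition}
For $\beta>0$ let
\[
F_\beta(\sigma,v)=\min_{S\subseteq V\setminus\{v\}}\bigl(k-k(S)+\beta\,\kappa(\sigma,S,v)\bigr).
\]
The schedule $\sigma$ is \emph{feasible} if $F_1(\sigma,v)=k$ for all $v$, that is, if $\kappa(\sigma,S,v)\ge k(S)$ whenever $v\notin S$.
\end{definition}

Thus $F_\beta(\sigma,v)$ is the maximum flow to $v$ when each message supplies one unit and each packet has capacity $\beta$. No protocol can guarantee decoding on an infeasible schedule. Indeed, fix all messages except the $k(S)$ that are confined to $S$. Then everything $v$ sees is determined by the $\kappa(\sigma,S,v)$ packets counted in \eqref{eq:menger}. For the same reason RLNC always has $\dim Y_v\le F_1(\sigma,v)$.

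Let $\sigma[c]$ be the random subsequence of $\sigma$ that keeps each \emph{entire round} independently with probability $c$. Put
\[
g(x)=-\log_q\bigl(1-p+p\,q^{-x}\bigr).
\]
On $[0,\infty)$ this function is increasing, concave and less than $1$, with $g(0)=0$ and $g'(0)=p$.

\begin{theorem}\label{thm:thin}
Fix a field size $q$, a placement, a schedule $\sigma$ and a node $v$. Let $\beta>0$ and $c=g(\beta)/\beta$. After RLNC is run on $\sigma$,
\[
\Ex\dim Y_v\ \ge\ -\log_q\Ex\,q^{-\dim Y_v}\ \ge\ \Ex\,F_\beta(\sigma[c],v).
\]
\end{theorem}

For integer $\beta$ the value of $c$ is best possible: the second inequality is an equality if one node holds all $k=\beta$ messages and $\sigma$ consists of a single packet from this node to $v$.

The theorem is useful because it deletes whole rounds. Deleting single packets changes the network, whereas deleting rounds only shortens the execution.

For the proof we follow the joint knowledge of every set of nodes. Let $Y_B=\sum_{u\in B}Y_u$, and let
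\[
f_i(B)=-\log_q\Ex\,q^{-\dim Y_B}\qquad\text{after round }i.
\]
For a round $E$ we define two operators on functions $f:2^V\to\mathbb{R}$:
\begin{align*}
(\cL_Ef)(B)&=-\log_q\Ex_A\,q^{-f(B\cup\snd(A))},\\
(\cM_Ef)(B)&=\min_{B'\supseteq B}\Bigl(f(B')+\beta\,\bigl|\{e\in E(B):\snd(e)\notin B'\}\bigr|\Bigr).
\end{align*}
Here $A$ contains each packet of $E(B)$ independently with probability $p$. The next three lemmas say that $\cL_E$ describes RLNC exactly, that it preserves submodularity, and that it gains at least a $c$ fraction of what the min-cut operator $\cM_E$ gains.

\begin{lemma}\label{lem:dual}
We have $f_0(B)=k-k(V\setminus B)$, and $f_i=\cL_{E_i}f_{i-1}$ for $i\ge1$.
\end{lemma}

\begin{lemma}\label{lem:submod}
If $f$ is monotone and submodular, then so is $\cL_Ef$.
\end{lemma}

\begin{lemma}\label{lem:step}
If $f$ is monotone and submodular, then $\cL_Ef\ge(1-c)f+c\,\cM_Ef$ pointwise.
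\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:thin}]
The first inequality is Jensen's. For the second, define random functions by $m_0=f_0$ and
\[
m_i=\begin{cases}\cM_{E_i}m_{i-1}&\text{if round $i$ is kept in $\sigma[c]$,}\\ m_{i-1}&\text{otherwise.}\end{cases}
\]
Unrolling the recursion expresses $m_t(\{v\})$ as a minimum over chains for $\sigma[c]$. The value of a chain is $k-k(V\setminus B_0)$ plus $\beta$ times the sum in \eqref{eq:menger}. Since $k(\cdot)$ is monotone, $m_t(\{v\})=F_\beta(\sigma[c],v)$.

We show $f_i\ge\Ex m_i$ by induction. The function $f_0$ is a coverage function, so by Lemmas~\ref{lem:dual} and~\ref{lem:submod} every $f_i$ is monotone and submodular. The operator $\cM_E$ preserves pointwise order. It is also concave, because $(\cM_Ef)(B)$ is a minimum of affine functions of $f$. Lemma~\ref{lem:step} now gives
\begin{align*}
f_i&\ge(1-c)f_{i-1}+c\,\cM_{E_i}f_{i-1}\\
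&\ge(1-c)\,\Ex m_{i-1}+c\,\cM_{E_i}(\Ex m_{i-1})\\
&\ge(1-c)\,\Ex m_{i-1}+c\,\Ex\,\cM_{E_i}m_{i-1}\ =\ \Ex m_i .
\end{align*}
Evaluating at $i=t$ and $B=\{v\}$ finishes the proof.
\end{IEEEproof}

\subsection{A Template for Applications}

We apply Theorem~\ref{thm:thin} through two consequences. One treats all vectors at once and the other treats a single vector.

\begin{corollary}\label{cor:use}
In the setting of Theorem~\ref{thm:thin}:
\begin{enumerate}
\item[(a)] The node $v$ fails to decode with probability at most $k\cdot P\bigl(F_\beta(\sigma[c],v)<k\bigr)$.
\item[(b)] If $\mu\ne0$ and $v\notin S_\mu$, then $v$ fails to know $\mu$ with probability at most $q^{-\beta\,\Ex\kappa(\sigma[c],S_\mu,v)}$.
\end{enumerate}
\end{corollary}

The parameter $\beta$ trades the number of kept rounds against the capacity of a packet. We will use the following three estimates:
\begin{equation}\label{eq:g}
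c_q:=g(1)=1-\log_q\Bigl(2-\frac1q\Bigr),\qquad
2g(1/2)\ge1-q^{-1/2},\qquad
g(\beta)\ge1-\frac{q^{1-\beta}}{\ln q}.
\end{equation}
The first and third follow from $g(\beta)=1-\log_q(1+(q-1)q^{-\beta})$. For the second put $z=q^{-1/2}$. Then $g(1/2)=\frac12-\log_q(1+z-z^2)$, and $\ln(1+z-z^2)\le z(1-z)\le\frac z2\ln q$. Note that $c_q\ge c_2>0.415$.

\section{Network Model and Communication Framework}\label{sec:model}

\paragraph{The Network}

A \emph{model} is a nonempty set $\cD$ of probability distributions on rounds. Before each round an adversary chooses some $D\in\cD$, and the round is drawn from $D$ with fresh randomness. The same set $\cD$ is available at all times.

PUSH, PULL, EXCHANGE or BROADCAST on a fixed graph, whether synchronous or asynchronous, is a model with $|\cD|=1$. The dynamic networks of \cite{H11} that are defined by a bound on cuts or expansion have one distribution for each admissible graph. The packets of one round may be correlated arbitrarily, so losses and radio collisions can be part of the distribution.

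\paragraph{Adversaries}

As in \cite{HCAM}, an \emph{oblivious} adversary may use private coins and the earlier rounds, but does not see the coding coefficients. An \emph{adaptive} adversary also sees all coefficients chosen in earlier rounds.

Oblivious schedules have two closure properties. First, conditioned on the past, the remaining rounds are again produced by an oblivious adversary. Second, the same is true of the rounds in any fixed set of positions, because an adversary can simulate the omitted rounds privately.

\paragraph{Stopping Times}

Fix a model, a placement and $\delta>0$. Let $\OPT(\delta)$ be the least $t$ such that, for every oblivious adversary, the first $t$ rounds are feasible with probability at least $1-\delta$. Let $T_q(\delta)$ be the least $t$ such that, for every oblivious adversary, all nodes can decode after $t$ rounds of RLNC with probability at least $1-\delta$. Then $\OPT(\delta)\le T_q(\delta)$. In the proofs we assume $1\le\OPT(\delta)<\infty$, since the other cases are trivial.

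\paragraph{Asynchronous Communication}

A packet \emph{leaves} $S\subseteq V$ if its sender is in $S$ and one of its receivers is not. We call a model \emph{asynchronous} if, in every possible round and for every $S$, at most one packet leaves $S$. This includes the single transfer model and the asynchronous BROADCAST model of \cite{H11}, in which one link or one node is active at a time.

\section{Applications and Results}\label{sec:results}

All constants hidden by $O(\cdot)$ from here on are absolute.

\subsection{Oblivious Adversaries}

\begin{theorem}\label{thm:main}
For every model, every placement of any number of messages, every field size $q$ and every $0<\delta\le1/n$,
\[
T_q(\delta)=O\bigl(\OPT(\delta)+\log_q\delta^{-1}\bigr).
\]
\end{theorem}

The additive term cannot be dropped. If one node holds a single message and broadcasts to all others in every round, then $\OPT(\delta)=1$ and $T_q(\delta)=\lceil\log_q\delta^{-1}\rceil$. More generally, suppose that some message starts at only one node, and that this node sends $O(1)$ packets per round. Then the corresponding unit vector stays unknown to all other nodes for $t$ rounds with probability $q^{-O(t)}$. In this case Theorem~\ref{thm:main} determines $T_q(\delta)$ up to a constant factor.

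A much smaller constant is available if the failure probability is allowed to grow.

\begin{theorem}\label{thm:constant}
For every model, placement, $q$ and $0<\delta<1$, with $\tau=\OPT(\delta)$ and $\ell=\ln\delta^{-1}$,
\[
T_q(2nk\delta)\le\Bigl\lceil\frac{\tau+\sqrt{2\tau\ell}+2\ell}{c_q}\Bigr\rceil .
\]
\end{theorem}

Here $1/c_2<2.41$, while already one message on a long path is slowed by a factor of $2$ when $q=2$. Since $1/c_q=1+O(1/\log q)$, a field whose size depends only on $\varepsilon$ gives a leading factor of $1+\varepsilon$.

Theorem~\ref{thm:main} cannot be obtained by estimating the tail in the flooding reduction more carefully.

\begin{lemma}\label{lem:gap}
For every $k\ge2$ there is a synchronous BROADCAST model with $|\cD|=1$ and $n=k+2$ in which $T_q(1/n)=O(k\log n)$ for all placements and all $q$, but the hypothesis of the flooding reduction requires $t\ge k^2/2$.
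\end{lemma}

\subsection{Adaptive Adversaries}

In asynchronous models there is no such gap for $q=2$, even against adaptive adversaries. Let $\OPT_k(\delta)$ be the maximum of $\OPT(\delta)$ over the $n$ placements that give all $k$ messages to a single node. This benchmark still refers to oblivious adversaries.

\begin{theorem}\label{thm:adaptive}
For every asynchronous model, every $q$ and $k$, and every $0<\delta\le1/2$, there is a time
\[
t=O\bigl(\OPT_k(\delta)\log q+\log\delta^{-1}\bigr)
\]
by which the faulty flood is complete with probability at least $1-\delta q^{-k}$, from every start node and against every adaptive adversary. RLNC is then complete by time $t$ with probability at least $1-\delta$, from every placement and against every adaptive adversary.
\end{theorem}

The restriction to asynchronous models cannot be removed.

\begin{lemma}\label{lem:sync}
For infinitely many $n$ there is a synchronous BROADCAST model in which every schedule of five rounds is feasible for one message, wherever it is placed, but an adaptive adversary delays binary RLNC for $\Omega(n/\log n)$ rounds with probability at least $3/4$.
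\end{lemma}

\subsection{Perfect Pipelining}

Let $T$ be the largest expected duration of the faulty flood over all start nodes. Let $\gamma$ be the smallest probability that an incomplete flood grows in one round. The concluding question of \cite{H11} is when the exponential tail of the flood begins after $O(T)$ rounds, which would give a stopping time of $O(k/\gamma+T)$ for $q=2$. Theorem~\ref{thm:main} shows that, up to an additive $O(\log n)$, the only possible obstacle to a high-probability bound against oblivious adversaries is a lack of disjoint journeys. This obstacle does occur.

\begin{lemma}\label{lem:nopipe}
For every $k\ge2$ there is a synchronous BROADCAST model with $|\cD|=1$, $\gamma\ge1/2$ and $T=O(k)$ in which $\OPT_k(1/2)>k^2/4$.
\end{lemma}

\section{Extensions}\label{sec:ext}

\subsection{Exact Dependence on $k$}

For large $\beta$ the product $\beta c=g(\beta)$ is close to $1$, so Theorem~\ref{thm:thin} loses almost no throughput. If the network offers rate $R$ after a latency $L$, then RLNC over any field attains rate $R$ and pays only a logarithmic factor in the latency.

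\begin{theorem}\label{thm:rate}
Let $R>0$, $L\ge1$, $0<\delta<1$ and $K=k+\log_q(n/\delta)$, and let $t$ be an integer with
\[
t\ \ge\ \frac KR+L\Bigl(9+2\log_q\Bigl(1+\frac K{RL}\Bigr)\Bigr).
\]
Suppose that for every oblivious adversary and every $j\le t$ the following holds with probability at least $1-\eta$: the first $j$ rounds contain at least $R(j-L)$ packet-disjoint journeys from $u$ to $v$, for all $u\ne v$. Then $T_q(\delta+\eta t/L)\le t$ for every placement.
\end{theorem}

\subsection{The Random Phone Call Model}

In this model each node calls a uniformly random other node in every round. In PUSH the caller sends a packet to the node it calls. In PULL every called node sends one packet, which all its callers receive. For this version of PULL, with $q=2$ and a worst-case placement, \cite[Section VII-B]{H11} places the coefficient of $k$ between $1.58$ and $1.83$.

\begin{theorem}\label{thm:phone}
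Let $R=1$ for PUSH and $R=1-1/e$ for PULL. Let $n\to\infty$ and $k=\omega(\log n)$. For every $q$ and every placement, RLNC finishes within $(1+o(1))k/R$ rounds with probability at least $1-2/n$. If all messages start at a single node, it needs $(1-o(1))k/R$ rounds with probability $1-o(1)$.
\end{theorem}

\section{Conclusions and Open Questions}

In our framework, against oblivious adversaries, the choice of field affects the high-probability stopping time of RLNC gossip by at most a constant factor and an additive logarithm. To this accuracy, finding the stopping time is a question about disjoint journeys and involves no coding.

Two quantitative questions remain. The best leading factor in Theorem~\ref{thm:constant} lies between $q/(q-1)$ and $1/c_q$, and we do not know its value. We also do not know whether the factor $\log q$ in Theorem~\ref{thm:adaptive} is needed for RLNC itself.

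\appendices

\section{Preliminaries: Set Functions}

A set function $f$ is \emph{monotone} if $f(B)\le f(B')$ for $B\subseteq B'$. It is \emph{submodular} if $f(B)+f(B')\ge f(B\cup B')+f(B\cap B')$ for all $B,B'$. For $h=q^{-f}$ these two properties say that $h$ is nonincreasing and that
\begin{equation}\label{eq:logsuper}
h(B)\,h(B')\le h(B\cup B')\,h(B\cap B').
\end{equation}

We use the four functions theorem of Ahlswede and Daykin \cite{AD}. Let $a_1,\dots,a_4$ be nonnegative functions on the subsets of a finite set, with $a_1(A)a_2(A')\le a_3(A\cup A')a_4(A\cap A')$ for all $A,A'$. Then
\[
\sum_Aa_1(A)\cdot\sum_Aa_2(A)\ \le\ \sum_Aa_3(A)\cdot\sum_Aa_4(A).
\]

\section{Proofs}\label{app:proofs}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:dual}]
Initially $\dim Y_B$ is the number of messages held by some node of $B$, which is $k-k(V\setminus B)$.

Let $\mu$ be uniform in $\Fq^k$ and independent of the protocol. It is orthogonal to a subspace $Y$ with probability $q^{-\dim Y}$. Hence $q^{-f_i(B)}$ is the probability that no node of $B$ knows $\mu$ after round $i$.

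Condition on $\mu$ and on the first $i-1$ rounds of the execution. Let $W$ be the set of nodes that know $\mu$ at that point. By Section~\ref{sec:previous}, the conditional probability that no node of $B$ knows $\mu$ after round $i$ is
\[
\mathbf 1[W\cap B=\emptyset]\cdot q^{-|\{e\in E_i(B):\,\snd(e)\in W\}|}
=P_A\bigl(W\cap(B\cup\snd(A))=\emptyset\bigr),
\]
where $A$ is the independent random subset of $E_i(B)$ from the definition of $\cL_{E_i}$. Averaging over $W$ gives $q^{-f_i(B)}=\Ex_A\,q^{-f_{i-1}(B\cup\snd(A))}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:submod}]
Let $h=q^{-f}$. For $A,X\subseteq E$ let $w_X(A)=p^{|A|}(1-p)^{|X|-|A|}$ if $A\subseteq X$, and $w_X(A)=0$ otherwise. Put
\[
\Phi(B,X)=\sum_{A\subseteq E}w_X(A)\,h(B\cup\snd(A)),
\]
so that $q^{-(\cL_Ef)(B)}=\Phi(B,E(B))$. Since $h$ is nonincreasing, $\Phi$ is nonincreasing in both arguments. Hence $\cL_Ef$ is monotone.

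For $A\subseteq X$ and $A'\subseteq X'$, comparing exponents gives
\[
w_X(A)\,w_{X'}(A')=w_{X\cup X'}(A\cup A')\,w_{X\cap X'}(A\cap A').
\]
For all other $A,A'$ the left side is zero. Next, the sets $B\cup\snd(A)$ and $B'\cup\snd(A')$ have union $B\cup B'\cup\snd(A\cup A')$, and their intersection contains $(B\cap B')\cup\snd(A\cap A')$. By \eqref{eq:logsuper}, and since $h$ is nonincreasing,
\[
h(B\cup\snd(A))\,h(B'\cup\snd(A'))\le
h\bigl(B\cup B'\cup\snd(A\cup A')\bigr)\,h\bigl((B\cap B')\cup\snd(A\cap A')\bigr).
\]
The four functions theorem therefore yields
\[
\Phi(B,X)\,\Phi(B',X')\le\Phi(B\cup B',X\cup X')\,\Phi(B\cap B',X\cap X').
\]
Take $X=E(B)$ and $X'=E(B')$. Then $X\cup X'=E(B\cup B')$ and $X\cap X'\supseteq E(B\cap B')$, so the last factor is at most $\Phi(B\cap B',E(B\cap B'))$. This proves \eqref{eq:logsuper} for $q^{-\cL_Ef}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:step}]
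Fix $B$ and let $X=E(B)$. The function $r(A)=f(B\cup\snd(A))-f(B)$ on subsets of $X$ is monotone, with $r(\emptyset)=0$. It is submodular because $f$ is monotone and submodular and $\snd(A\cap A')\subseteq\snd(A)\cap\snd(A')$.

Write $x(A)=\sum_{e\in A}x_e$. Among the vectors $x\in[0,\beta]^X$ with $x(A)\le r(A)$ for all $A\subseteq X$, choose one that maximizes $x(X)$. Call $A$ \emph{tight} if $x(A)=r(A)$. If $A$ and $A'$ are tight, then
\[
x(A\cup A')+x(A\cap A')=r(A)+r(A')\ge r(A\cup A')+r(A\cap A'),
\]
so $A\cup A'$ is tight. Hence the union $A^*$ of all tight sets is tight. Every $e\in X\setminus A^*$ has $x_e=\beta$, since otherwise $x_e$ could be increased. Taking $B'=B\cup\snd(A^*)$ in the definition of $\cM_E$, we get
\[
x(X)=r(A^*)+\beta|X\setminus A^*|\ \ge\ (\cM_Ef)(B)-f(B).
\]
On the other hand,
\[
\Ex_A\,q^{-r(A)}\le\Ex_A\,q^{-x(A)}=\prod_{e\in X}q^{-g(x_e)}\le q^{-c\,x(X)},
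\]
because concavity gives $g(y)\ge cy$ on $[0,\beta]$. Thus $(\cL_Ef)(B)-f(B)\ge c\,x(X)$, and the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:use}]
(a) The failure probability is at most $\Ex(k-\dim Y_v)$. By Theorem~\ref{thm:thin} this is at most $\Ex(k-F_\beta(\sigma[c],v))$. Now use $0\le F_\beta\le k$.

(b) The probability in question is the probability $\pi$ that the faulty flood from $S=S_\mu$ misses $v$. It depends only on $\sigma$, $S$, $v$ and $q$. Consider an auxiliary placement of $N$ messages, each given to exactly the nodes of $S$. For this placement every nonzero vector floods from $S$, so
\[
\Ex\,q^{-\dim Y_v}=q^{-N}+(1-q^{-N})\pi\ \ge\ \pi .
\]
Moreover $F_\beta(\sigma[c],v)=\min\{N,\beta\kappa(\sigma[c],S,v)\}$. Apply Theorem~\ref{thm:thin} with $N\ge\beta\kappa(\sigma,S,v)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
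Let $\tau=\OPT(\delta)$ and set
\[
N=104\tau,\qquad t=100N+\lceil52\log_q\delta^{-1}\rceil,\qquad \eta=\delta^9,\qquad m=n+\log_2\eta^{-1}.
\]
We use $\beta=1/2$, so that $1-c\le q^{-1/2}$ by \eqref{eq:g}. Let $\sigma$ consist of $t$ rounds produced by an oblivious adversary. It is independent of the coding coins, so Corollary~\ref{cor:use} applies conditionally on $\sigma$.

\emph{Step 1: the kept rounds have spare capacity.} Call a schedule \emph{rich} if $\kappa(\cdot,S,v)\ge8k(S)$ whenever $v\notin S$. By the first closure property, $13\tau$ rounds of an oblivious adversary are infeasible with probability at most $\delta^{13}$. A concatenation of eight feasible schedules is rich. So $N$ or more rounds of an oblivious adversary fail to be rich with probability at most $8\delta^{13}$. By the second closure property this applies to $\sigma[c]$, given any set of at least $N$ kept positions.

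Since $t\ge100N$, we have $\binom tN\le(et/N)^N\le2^{t/8}$. The probability that fewer than $N$ rounds are kept is thus at most
\[
\binom tN(1-c)^{t-N}\le q^{t/8}q^{-3t/8}\le\delta^{13}.
\]
Let $b(\sigma)$ be the probability, given $\sigma$, that $\sigma[c]$ is not rich. As $\delta\le1/2$, we obtain $\Ex\,b(\sigma)\le9\delta^{13}\le\eta$.

\emph{Step 2: few messages are poorly connected.} Fix $\sigma$ with $b(\sigma)\le1/2$, and fix a node $v$. For $S\not\ni v$ put $\bar\kappa(S)=\Ex\,\kappa(\sigma[c],S,v)$. This function is monotone and subadditive, and $\bar\kappa(S)\ge4k(S)$.

Call message $i$ \emph{light} if $v\notin H_i$ and $\bar\kappa(H_i)\le4m$. Let $U$ be the union of the sets $H_i$ over all light messages. It is already the union of at most $n$ of them, so $\bar\kappa(U)\le4nm$. Hence the number of light messages is at most $k(U)\le nm$.

\emph{Step 3: vectors supported on light messages.} Project all coefficient vectors onto the light coordinates. A uniform vector of a subspace projects to a uniform vector of the projected subspace. So the projected process is RLNC for the light messages alone. For this smaller instance, $F_{1/2}(\cdot,v)$ equals the number of light messages on every rich schedule. By Corollary~\ref{cor:use}(a), the projection of $Y_v$ is the full space except with probability $nm\,b(\sigma)$. When it is full, $v$ knows every nonzero vector supported on light messages.

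\emph{Step 4: all other vectors.} Let $\mu$ have a message that is not light in its support, and let $S=S_\mu$. If $v\in S$, then $v$ knows $\mu$ from the start. Otherwise $\bar\kappa(S)\ge\max\{4m,4k(S)\}$. By Corollary~\ref{cor:use}(b), $v$ then fails to know $\mu$ with probability at most $q^{-m-k(S)}$. For each $S$ at most $q^{k(S)}$ vectors have $S_\mu=S$. So all these vectors together contribute at most $2^nq^{-m}\le\eta$.

It remains to sum over $v$ and average over $\sigma$. Markov's inequality gives $P(b(\sigma)>1/2)\le2\eta$. Since $2\le n\le1/\delta$ and $m\le10/\delta$, the total failure probability is at most
\[
(2+n+n^2m)\,\eta\ \le\ 2n^2m\,\eta\ \le\ 20\delta^6\ \le\ \delta .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:constant}]
Let $t$ be the stated time and write $c_qt=\tau+x$. Then $x\ge\sqrt{2\tau\ell}+2\ell$, so $x^2\ge2\ell(\tau+x)$. By the Chernoff bound, $\sigma[c_q]$ has fewer than $\tau$ rounds with probability at most $\exp(-x^2/(2(\tau+x)))\le\delta$. Given any set of at least $\tau$ kept positions, it is infeasible with probability at most $\delta$, by the second closure property. Apply Corollary~\ref{cor:use}(a) with $\beta=1$, average over $\sigma$, and sum over $v$.
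\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gap}]
Take nodes $s,a_1,\dots,a_k,v$, each sending one packet per round. All $a_i$ hear $s$, and $s$ hears everybody. With probability $1/k$ a round is a \emph{burst}, in which $v$ hears all $a_i$. In the other rounds $v$ hears nobody.

From any placement, $k$ rounds suffice to collect all messages at $s$, and $k$ more suffice to give them to all $a_i$. The next burst delivers them to $v$. Thus $\OPT(1/n)\le2k+\lceil k\ln n\rceil$, and Theorem~\ref{thm:main} gives the upper bound.

A flood from $s$ misses $v$ for $t$ rounds with probability at least $(1-1/k)^t\ge4^{-t/k}$. This is at most $q^{-k}$ only if $t\ge k^2/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:adaptive}]
Let $\tau=\OPT_k(\delta)$. For a nonempty set $S$ and a round $E$, let $S^E$ consist of $S$ and all receivers of packets sent from $S$. At most one packet leaves $S$. So the faulty flood moves from $S$ to $S^E$ with probability $p$, and otherwise stays at $S$. Define
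\[
(\cN h)(S)=\sup_{D\in\cD}\Ex_{E\sim D}\,h(S^E),\qquad
h_0(S)=\mathbf 1[S\ne V],\qquad
h_{j+1}=(1-p)h_j+p\,\cN h_j .
\]
By induction on $j$, against any adaptive adversary a flood that is at $S$ is still incomplete $j$ rounds later with probability at most $h_j(S)$. The same holds for the set of nodes that know a fixed vector $\mu$.

Since $S^E$ is monotone in $S$, each $h_j$ is nonincreasing in $S$. Let $\bar h_j=\max_sh_j(\{s\})$. The recursion preserves order and is positively homogeneous, and $h_j\le\bar h_jh_0$. Therefore $\bar h_{i+j}\le\bar h_i\bar h_j$. We obtain the factors $q^{-k}$ and $\delta$ separately.

\emph{Step 1: comparison with a cut game.} Let $\phi_j=-\ln h_j$, which is finite except at $V$. For functions $u$ that are finite except for $u(V)=\infty$, define
\[
(\cG u)(S)=\inf_{D\in\cD}\Ex_{E\sim D}\min\{u(S)+1,\ u(S^E)\}.
\]
The operator $\cG$ preserves order and is concave. For $S\ne V$ write $\Delta=\phi_j(S^E)-\phi_j(S)\in[0,\infty]$. Then
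\[
\phi_{j+1}(S)-\phi_j(S)=\inf_D\Bigl(-\ln\bigl(1-p\,\Ex(1-e^{-\Delta})\bigr)\Bigr)
\ \ge\ p(1-1/e)\inf_D\Ex\min\{1,\Delta\}.
\]
As $p(1-1/e)\ge1/4$, this gives $\phi_{j+1}\ge\frac34\phi_j+\frac14\cG\phi_j$. Put $u_j=\cG^j\phi_0$. The induction in the proof of Theorem~\ref{thm:thin} now shows
\begin{equation}\label{eq:game}
\phi_j\ge\Ex\,u_X\qquad\text{for }X\sim\Bin(j,1/4).
\end{equation}
Since $u_1\ge u_0\ge0$, the sequence $u_j$ is nondecreasing.

\emph{Step 2: $u_\tau(\{s\})\ge k/2$ for every node $s$.} Fix $\varepsilon>0$. Consider the oblivious adversary that maintains a set $S$, initially $\{s\}$, as follows. When $j+1$ of the $\tau$ rounds remain, it chooses a distribution that comes within $\varepsilon$ of the infimum defining $u_{j+1}(S)$, and observes the round $E$. If $u_j(S^E)\le u_j(S)+1$, it replaces $S$ by $S^E$. Otherwise it keeps $S$ and marks the unique packet that leaves $S$.

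Because $u_j(V)=\infty$, the set never becomes $V$. By induction, the expected number of marks is at most $u_\tau(\{s\})+\tau\varepsilon$. Every journey from $s$ to a node outside the final set uses a marked packet. So there are at least $k$ marks whenever the schedule is feasible for $k$ messages at $s$, and this has probability at least $1/2$. Letting $\varepsilon\to0$ proves the claim.

The distribution $\Bin(4\tau,1/4)$ has median $\tau$. With \eqref{eq:game} we conclude that $\bar h_{4\tau}\le e^{-k/4}$.

\emph{Step 3: the factor $\delta$.} The operator $\cN$ preserves order and is convex. The same induction with the inequalities reversed gives $h_j\le\Ex\,\cN^Xh_0$ for $X\sim\Bin(j,p)$. The value $(\cN^ih_0)(\{s\})$ is the supremum, over oblivious adversaries, of the probability that within $i$ rounds some other node is reached by no journey from $s$. For $i\ge\tau$ it is at most $\delta$. By the Chernoff bound, $\bar h_j\le2\delta$ for some $j=O(\tau+\log\delta^{-1})$.

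For $t=j+4\tau\lceil8\ln q\rceil$, submultiplicativity gives $\bar h_t\le2\delta q^{-2k}\le\delta q^{-k}$. A union bound over all $\mu\ne0$ proves the statement about RLNC.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sync}]
For an integer $m$ let $w=\lceil\log_2 4m\rceil$. Take nodes $s,v,u_1,\dots,u_w$ and an $m\times w$ array of nodes $a_{ij}$. In each round the adversary selects one row $i$ and designates one node in every row. Each node sends one packet. The node $s$ hears everybody, all $u_j$ hear $s$, and $a_{ij}$ hears $u_j$ for the selected row $i$. The node $v$ hears the designated nodes, and everybody hears $v$.

In any five rounds a message can move to $s$, then to all $u_j$, then to a whole row, then to $v$, and then to everybody.

Now place the message at $s$. The adaptive adversary selects row $i$ in round $i$, and designates an uninformed node in every row that has one. In each round, some $u_j$ sends the zero vector except with probability at most $2^{-w}\le1/(4m)$. With probability at least $3/4$ this happens in all of the first $m$ rounds. Then every row keeps an uninformed node, and $v$ stays uninformed for $m=\Omega(n/\log n)$ rounds.
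\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:nopipe}]
Take nodes $0,1,\dots,k^2$, each sending one packet per round. Node $i+1$ hears node $i$, node $0$ hears everybody, and everybody hears node $k^2$. In addition, node $k^2$ hears node $0$ with probability $1/k$. We call such a packet a \emph{shortcut}.

For every nonempty proper set, the packet of its largest node leaves it. Hence $\gamma\ge p\ge1/2$. A flood reaches node $0$ in expected time $O(1)$, then node $k^2$ in expected time $O(k)$, and then everybody in expected time $O(1)$. Hence $T=O(k)$.

Place all messages at node $0$. Within $\lfloor k^2/4\rfloor$ rounds, every journey from $0$ to $k^2$ uses a shortcut. The expected number of shortcuts is at most $k/4$, so the schedule is feasible with probability at most $1/4$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rate}]
Let $\rho=K/(RL)$ and $\beta=3+\log_q(1+\rho)$. By \eqref{eq:g} we have $g(\beta)\ge1-\frac1{2(1+\rho)}$, and so $1/g(\beta)\le1+\frac1{1+\rho}$. The assumption on $t$ reads $t\ge L(\rho+2\beta+3)$. It implies
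\begin{equation}\label{eq:rate}
g(\beta)\,t\ge L(\rho+\beta+1).
\end{equation}

Let $X$ be the number of rounds in $\sigma[c]$. Call $\sigma[c]$ \emph{bad} if some ordered pair of distinct nodes has fewer than $R(X-L)$ disjoint journeys in it. Let $Z(\sigma)=\Ex(X\cdot\mathbf 1[\text{bad}]\mid\sigma)$. By the second closure property, $\Ex Z\le\eta ct$. Since $\beta c<1$, Markov's inequality shows that $\beta Z\le L$ except with probability $\eta t/L$.

Fix a schedule $\sigma$ with $\beta Z(\sigma)\le L$. For every nonempty $S$ and every $v\notin S$, \eqref{eq:rate} gives
\[
\beta\,\Ex\,\kappa(\sigma[c],S,v)\ \ge\ \beta R(ct-L-Z)\ \ge\ R\bigl(g(\beta)t-\beta L-L\bigr)\ \ge\ K .
\]
By Corollary~\ref{cor:use}(b) and a union bound over $v$ and $\mu$, RLNC fails on $\sigma$ with probability at most $nq^{k-K}=\delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:phone}]
A single source has to send at least $k$ packets. In PUSH it sends one per round. In PULL it sends one with probability $1-1/e+o(1)$, independently in each round. This gives the lower bound.

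For the upper bound fix $t$ and let $\ell=\ln(nt)$. We claim that, with probability at least $1-1/(nt)$, for all $j\le t$ and all $u\ne v$ the first $j$ rounds contain $Rj-O(\sqrt{t\ell}+\ell)$ disjoint journeys from $u$ to $v$.

Given the claim, fix $\varepsilon>0$ and apply Theorem~\ref{thm:rate} with $t=\lceil(1+\varepsilon)k/R\rceil$, $\delta=1/n$, $\eta=1/(nt)$ and $L=O(\sqrt{t\ell}+\ell)$. Then $K=(1+o(1))k$ and $L=o(k)$, and hence $L\log(1+K/(RL))=o(k)$. So the condition on $t$ holds for large $n$, and the theorem follows.

To prove the claim we use \eqref{eq:menger}. The sets $S_i=V\setminus B_i$ form an increasing chain of nonempty proper sets. Round $i$ costs the number of packets that are sent from $S_{i-1}$ and have a receiver outside $S_i$. Let $b=512$, and call $S$ \emph{extreme} if $\min\{|S|,n-|S|\}\le b$. The indices $0,\dots,j$ split into at most $2b+1$ intervals. On each of them, either $S_i$ is one fixed extreme set or no $S_i$ is extreme. We ignore the at most $2b$ rounds between intervals. It then suffices to show that every such interval, if it spans $m$ rounds, costs at least $Rm-O(\sqrt{t\ell}+\ell)$.

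\emph{A fixed extreme set $S$.} Let $y=(n-|S|)/(n-1)$. A node of $S$ sends a packet that leaves $S$ with probability $y$ in PUSH. In PULL it does so with probability at least $1-e^{-y}\ge(1-1/e)y$. The expected cost of a round is therefore at least $R|S|y\ge R$. In PUSH the cost is a sum of independent indicators with mean at most $b$ per round. In PULL it is at most $b$ in every round. By the Chernoff or Hoeffding bound, $m\le t$ fixed rounds cost less than $Rm-C\sqrt{t\ell}$ with probability $e^{-\Omega(C^2\ell)}$. For a large constant $C$, a union bound over the $n^{O(1)}$ extreme sets and at most $t^2$ intervals leaves a failure probability of at most $1/(2nt)$.

\emph{No extreme set.} Fix $m$ consecutive rounds and a set $S$ of size $b$. Flood from $S$ during these rounds, muting each node in each round independently with probability $1/2$. Suppose that the informed set $I$ has $b\le|I|<n-b$, and let $z=\min\{|I|,n-|I|\}$.

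Except with probability $e^{-b/8}$, at least $|I|/4$ informed nodes are not muted. Given the muted set, each uninformed node is then reached with probability at least $|I|/(8n)$, and these events have nonpositive pairwise covariances. The number of newly informed nodes thus has mean at least $z/16\ge32$, and its variance is at most its mean. By Chebyshev's inequality it is at least $z/32$ except with probability $1/8$.

Call a round \emph{successful} if it informs at least $z/32$ new nodes, or if $|I|\ge n-b$ already. Given the past, a round is successful with probability at least $3/4$. Some number $N=O(\log n)$ of successes forces $|I|\ge n-b$. If $X$ counts the successes, the flood ends with $|I|<n-b$ with probability at most
\[
3^N\,\Ex\,3^{-X}\le3^N2^{-m}.
\]

Now suppose that on these rounds some chain of non-extreme sets starts with a superset of $S$ and costs at most $d$. With probability at least $2^{-d}$ all packets counted in its cost are muted. The flood then stays inside the chain and ends with $|I|<n-b$. So such a chain exists with probability at most $3^N2^{d-m}$. Take $d=m-C\ell$ for a large constant $C$. A union bound over at most $n^b$ sets $S$ and $t^2$ intervals leaves a failure probability of at most $1/(2nt)$. This proves the claim.
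\end{IEEEproof}

\end{document}
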